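# Compactly supported space-time covariance functions: arbitrary norms and the sharp temporal condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a covariance of the Gneiting type can have a compactly supported generator. The problem splits into a condition on the spatial norm and a condition on the temporal function, and the latter does not depend on the dimension of space. The spatial condition is the weakest possible: the norm must carry some nonconstant continuous positive definite function. For every such norm, a single scale mixture carries all Euclidean isotropic models over to that norm without enlarging their support radii. For Bernstein temporal functions with a regular Lévy density, the temporal condition is the convergence of an explicit logarithmic integral. It holds exactly when the time series at a fixed site is not deterministic.

## 1. Introduction

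Kriging and likelihood computations require solving linear systems with the covariance matrix. Compactly supported covariances make these systems sparse, whether they are used as models or as tapers [4]. For space-time data, the standard nonseparable model is that of Gneiting [6],
$$
K(x,t)=h(t)^{-d/2}\,\varphi\!\left(\frac{\rho^2(x)}{h(t)}\right),\qquad x\in\mathbb R^d. \tag{1}
$$
There $\rho$ is the Euclidean norm, $h(t)=\psi(t^2)$ for a Bernstein function $\psi$, and $\varphi$ is completely monotone, which rules out compact support.

Zastavnyi and Porcu [16] asked when $\varphi$ can be replaced by a compactly supported function. They allowed an arbitrary homogeneous $\rho$ and obtained necessary conditions. For the Euclidean norm, Porcu, Bevilacqua and Genton [12] later built models whose support shrinks with the time lag. Emery and Porcu [3], in the work closest to ours, gave sufficient conditions that allow compactly supported generators. We know of no published condition that is both necessary and sufficient.

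For other norms, even the purely spatial question has been treated only in particular families, such as the $\ell_p$ norms [1, 5, 15]. Many norms carry no nonconstant continuous positive definite function at all. We call the remaining ones *admissible*. Describing them is Eaton's problem [2, 8].

We prove two results.

- For every admissible $\rho$ there is a random variable $S\ge1$ such that replacing $\|x\|_2$ by $S\rho(x)$ and averaging preserves positive definiteness. This applies to spatial, space-time and multivariate models. It reduces the question of [16], for arbitrary $\rho$ and $h$, to the case $d=1$. For the $\ell_1$ norm, such a variable is contained in the representation of Cambanis, Keener and Simons [1].
- For $h(t)=\psi(t^2)$, under regularity assumptions on the Lévy density of $\psi$, we solve the remaining problem. Some infinitely differentiable $h$ admit compact support, while $(1+t^2)^\beta$ does not.

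We do not classify the admissible norms, and the proofs need no such classification.

Section 2 collects the tools. Section 3 states the characterization and gives examples. Sections 4 and 5 contain the spatial and the temporal arguments. Section 6 treats tapers and the class of [13].

## 2. Preliminaries

As in [16], $E$ is a real linear space, $\Phi(E)$ is the cone of positive definite functions on $E$, and $C(E)$ consists of the functions that are continuous on every finite-dimensional subspace.

A *gauge* is a function $\rho\in C(\mathbb R^d)$ with $\rho(tx)=|t|\rho(x)$ and $\rho(x)>0$ for $x\ne0$. It need not be convex. Let $\Phi(\rho)$ be the set of $f\in C_{[0,+\infty)}$ with $f\circ\rho\in\Phi(\mathbb R^d)$. The gauge is *admissible* if $\Phi(\rho)$ contains a nonconstant function. It *embeds in $L_p$* if $\rho^p(x)=\int|(x,w)|^p\,\sigma(dw)$ for a finite measure $\sigma$ on $\mathbb S^{d-1}$. We put $\Omega_d(r)=\mathbb Ee^{ir\theta_1}$, where $\theta$ is uniform on $\mathbb S^{d-1}$.

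Let $h\in C(E)$ be positive. A nonzero $\varphi\in C_{[0,+\infty)}$ is a *generator for* $(\rho,h)$ if the function (1) belongs to $\Phi(\mathbb R^d\times E)$. In that case $\varphi(0)>0$.

**Lemma 1** ([16, Lemma 2 and Theorem 4]). *Let $\varphi\in C_{[0,+\infty)}$ be nonzero with compact support, and put $G_d(v)=\int_{\mathbb R^d}\varphi(\rho^2(y))e^{i(y,v)}dy$. Then $\varphi$ is a generator if and only if $G_d(\sqrt{h(t)}\,v)\in\Phi(E)$ for every $v$. If this holds and $h$ is not constant, then $G_d\ge0$, $G_d(0)>0$, and $r\mapsto G_d(rv)$ is nonincreasing on $[0,\infty)$.*

We also use two classical theorems.

**Beurling's theorem** ([9, Chapter VII]). *Let $m$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty\tau^{-2}\log|m|([\tau,\infty))\,d\tau=-\infty$. If $\widehat m$ vanishes on an interval, then $m=0$.*

**Ingham's theorem** ([7]). *Let $W\ge0$ be nondecreasing, with $W(\tau)/\tau$ nonincreasing and $\int_1^\infty W(\tau)\tau^{-2}d\tau<\infty$. Then there is a nonzero, continuous, compactly supported $q\ge0$ with $|\widehat q(\tau)|\le Ce^{-W(|\tau|)}$.*

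A *weight* is a nondecreasing function $V:[1,\infty)\to[0,\infty)$ such that $V(w)/w$ is nonincreasing. Weights are continuous and subadditive. For $\tau^2\ge V(1)+1$ define $L(\tau)$ and $W(\tau)$ by
$$
L\,(V(L)+1)=\tau^2,\qquad W=V(L)+1, \tag{2}
$$
and extend $W$ as a constant to smaller $\tau\geq0$. Then $W$ is nondecreasing and $W(\tau)/\tau$ is nonincreasing. Since $W(\tau)/\tau^2=\int_{L(\tau)}^\infty w^{-2}dw$, Tonelli's theorem gives
$$
\int_1^\infty\frac{W(\tau)}{\tau^2}\,d\tau<\infty\iff\int_1^\infty\frac{\sqrt{V(w)}}{w^{3/2}}\,dw<\infty. \tag{3}
$$

## 3. Characterization of the compactly supported Gneiting class

**Theorem 2.** *For a gauge $\rho$ on $\mathbb R^d$, the following are equivalent.*

1. *$\rho$ is admissible.*
2. *$\Phi(\rho)$ contains a nonzero function with compact support.*
3. *There is a random variable $S\ge1$ such that $\mathbb E\,\Omega_d(S\rho(x))\in\Phi(\mathbb R^d)$.*
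4. *There is a random variable $S\ge1$ with the following property. Let $T$ be any set and let $\mathcal C(r;t,t')$ be continuous in $r\geq0$. If $\mathcal C(\|x-x'\|_2;t,t')$ is a positive definite kernel on $\mathbb R^d\times T$, then so is $\mathbb E\,\mathcal C(S\rho(x-x');t,t')$.*

*If $d\ge2$ and $\rho$ embeds in $L_p$, $0<p<2$, one may let $S^{-p}$ have the density $k(1-u)^{k-1}$ on $(0,1)$, for any*
$$
k\ge k_d:=d\,(\lfloor d/2\rfloor+1)-1 .
$$

Thus $k_2=3$ and $k_3=5$. The operation in statement 4 preserves the temporal margin, and it does not enlarge the support radius because $S\ge1$. The proof is given in Section 4.

**Theorem 3.** *Let $\rho$ be a gauge on $\mathbb R^d$ and let $h\in C(E)$ be positive. The following are equivalent.*

1. *$(\rho,h)$ has a compactly supported generator.*
2. *$\rho$ is admissible, and the pair $(|\cdot|,h)$, with $d=1$, has a compactly supported generator.*

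*Proof.* For constant $h$ this is Theorem 2, so assume that $h$ is not constant.

We first show that a compactly supported generator for one gauge yields one for the Euclidean norm of every $\mathbb R^n$. The function $G_d$ is nonnegative, hence integrable, since $\varphi$ is continuous. Choose $v\ne0$ such that $g(r)=G_d(rv)$ satisfies $\int_0^\infty g(r)r^{d-1}dr<\infty$. By monotonicity, $g(r)=O(1/r)$. Moreover, $g$ is even and entire of exponential type.

Therefore $g^{n+1}(\|\cdot\|_2)$ is bounded and integrable on $\mathbb R^n$, and it extends to an entire function of exponential type. By the Paley–Wiener theorem, it is the Fourier transform of a nonzero continuous radial function with compact support. Since $g^{n+1}(r\sqrt h)\in\Phi(E)$ for every $r$, Lemma 1 shows that this function gives a generator.

Assume statement 1. Setting $t=0$ shows that $\rho$ is admissible, and the case $n=1$ gives the rest of statement 2.

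Assume statement 2. The case $n=d$ gives a compactly supported generator $\varphi$ for $(\|\cdot\|_2,h)$. By statement 4 of Theorem 2, $u\mapsto\mathbb E\,\varphi(S^2u)$ is a compactly supported generator for $(\rho,h)$. ∎

For Gneiting's temporal functions on $E=\mathbb R$, the criterion becomes explicit.

**Theorem 4.** *Let*
$$
h(t)=1+\int_0^\infty(1-e^{-wt^2})\,\mu(w)\,dw,
$$
*where $\mu$ is positive and continuous on $(0,\infty)$ and satisfies:*

(a) *for some $b\in(0,1)$ and $C>0$, we have $\mu(u)\le C(w/u)^{1+b}\mu(w)$ whenever $0<u\le w\le1$;*

(b) *$\mu(w)\asymp w^{-1-a}e^{-V(w)}$ on $[1,\infty)$, where $V$ is a weight, $a>0$, and $a>1$ if $V$ is unbounded.*

*Then, for every $d$ and every gauge $\rho$ on $\mathbb R^d$, the pair $(\rho,h)$ has a compactly supported generator if and only if $\rho$ is admissible and*
$$
\int_1^\infty\frac{\sqrt{V(w)}}{w^{3/2}}\,dw<\infty. \tag{4}
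$$

The proof is given in Section 5. In (b) it is enough for $V$ to have the properties of a weight for large $w$, since it can be made constant on an initial interval.

**Example 1.** Gauges that embed in some $L_p$, $0<p\le2$, are admissible. This includes all planar norms, which embed in $L_1$. The $\ell_q$ norms with $q>2$ and $d\ge3$ are not admissible [10, 14].

**Example 2.** Let $\rho$ be admissible and $h(t)=(1+|t|^\alpha)^\beta$, with $0<\alpha\le2$ and $0<\beta\le1$. A compactly supported generator exists if and only if $\alpha<2$.

Indeed, for $\alpha<2$ the function $(1+y^{\alpha/2})^\beta$ is a complete Bernstein function, so $\mu$ is monotone. Karamata's theorems give $\mu(w)\asymp w^{-1-\alpha\beta/2}$ near zero and $\mu(w)\asymp w^{-1-\alpha/2}$ near infinity, so Theorem 4 applies with $V=0$. For $\alpha=2$, use Lemma 7 below with $V(w)=w/2$.

**Example 3.** Let $\mu(w)=w^{-1-b}\exp(-w/\log^\kappa(e+w))$, with $0<b<1$ and $\kappa>0$. Then $h$ is unbounded and infinitely differentiable. Theorem 4 applies with $a=2$. For admissible $\rho$, a compactly supported generator exists if and only if $\kappa>2$.

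**Example 4.** Let $h\in C(\mathbb R)$ be even, positive, and concave on $[0,\infty)$. For *every* norm $\rho$ on the plane,
$$
K(x,t)=\frac1{h(t)}\int_0^1\left(1-\frac{\rho(x)}{u\sqrt{h(t)}}\right)_+^4(1-u)^2\,du\ \in\ \Phi(\mathbb R^2\times\mathbb R).
$$
To see this, let $f(\|v\|_2^2)$ be the planar Fourier transform of $(1-\|x\|_2)_+^4$. Up to positive constants, $-f'$ and $f''$ are the corresponding transforms in dimensions $4$ and $6$. All three are nonnegative by Askey's theorem. Hence $f(sh(t))$ is nonnegative, nonincreasing and convex for $t\ge0$. Pólya's criterion and Lemma 1 settle the Euclidean case. Now apply Theorem 2 with $p=1$ and $k=3$.

## 4. From the Euclidean norm to an arbitrary gauge

For $d=1$, Theorem 2 holds with $S=1$. Let $d\ge2$ and $j=\lfloor d/2\rfloor+1$, so that $k_d+1=dj$.

For a positive definite matrix $\Sigma$, let $p_\Sigma$ be the density of $\Sigma^{1/2}\theta/\sqrt Z$, where $Z$ is standard exponential and independent of $\theta$. Its characteristic function at $x\neq0$ is
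$$
\mathbb E\,\Omega_d\Big(\sqrt{(\Sigma x,x)/Z}\Big)=\int_0^\infty\Omega_d(1/u)\;d_u\big(1-e^{-u^2(\Sigma x,x)}\big). \tag{5}
$$
The key observation is that $p_\Sigma$, as a function of $\Sigma$, is a polynomial times a Laplace transform.

**Lemma 5.** *There are positive measures $m_v$ on the positive semidefinite matrices, depending measurably on $v\ne0$ and not depending on $\Sigma$, such that*
$$
p_\Sigma(v)=(\det\Sigma)^j\int e^{-\operatorname{tr}(\Lambda\Sigma)}\,m_v(d\Lambda).
$$

*Proof.* Put $Q=(\Sigma^{-1}v,v)$. Since $\mathbb P(Z^{-1/2}\le r)=e^{-1/r^2}$, polar coordinates give
$$
p_\Sigma(v)=c_d(\det\Sigma)^{-1/2}Q^{-d/2-1}e^{-1/Q}.
$$
Let $\Delta$ be the determinant of the form $(\Sigma z,z)$ restricted to $v^\perp$. By Cramer's rule, $Q=\|v\|_2^2\,\Delta/\det\Sigma$. Hence
$$
p_\Sigma(v)=c_d\|v\|_2^{-d-2}\,(\det\Sigma)^{(d+1)/2}\,\big(\Delta^{-1/2}\big)^{d+1}\,\big(\Delta^{-1/2}e^{-1/Q}\big).
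$$
The minimum of $(\Sigma z,z)$ on the hyperplane $(z,v)=1$ is $1/Q$. Therefore the integrals of $e^{-(\Sigma z,z)}$ over $v^\perp$, over this hyperplane, and over $\mathbb R^d$ are constant multiples of
$$
\Delta^{-1/2},\qquad\Delta^{-1/2}e^{-1/Q},\qquad(\det\Sigma)^{-1/2},
$$
respectively. Since $(\Sigma z,z)=\operatorname{tr}(zz^T\Sigma)$, each of these is the Laplace transform of a positive measure, and so is any product of them. Finally, $(\det\Sigma)^{(d+1)/2}$ equals $(\det\Sigma)^j$ for odd $d$, and $(\det\Sigma)^j(\det\Sigma)^{-1/2}$ for even $d$. ∎

The next lemma uses the known link between truncated powers and complete monotonicity in an auxiliary parameter (compare [15]).

**Lemma 6.** *Let $\gamma(x)=\int(1-e^{-(x,w)^2})\,\nu(dw)$, where $\nu\geq0$ and $\int\min(1,\|w\|_2^2)\,\nu(dw)<\infty$. Suppose that, for each $x\ne0$, we have $\gamma(ux)\ge1$ for large $u$. If $k\ge k_d$, then*
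$$
\Psi(x)=\int_0^\infty\Omega_d(1/u)\;d_u\big[1-(1-\gamma(ux))_+^k\big]\quad(x\ne0),\qquad\Psi(0)=1,
$$
*is positive definite.*

*Proof.* Truncating $\nu$ and approximating by finitely supported measures, we write $\gamma$ as a pointwise limit of functions
$$
\varepsilon\|x\|_2^2+\sum_{i=1}^nc_i\big(1-e^{-(x,w_i)^2}\big),\qquad\varepsilon,c_i>0. \tag{6}
$$
The probability measures on $(0,\infty)$ that define $\Psi(x)$ then converge weakly. So we may assume that $\gamma$ has the form (6).

For $\tau>0$, take independent Poisson variables $N_i$ with means $\tau c_i$, and put
$$
\Sigma_\tau=\tau\varepsilon I+\sum_iN_iw_iw_i^T,\qquad\widetilde\gamma(\Lambda)=\varepsilon\operatorname{tr}\Lambda+\sum_ic_i\big(1-e^{-(\Lambda w_i,w_i)}\big).
$$
Then $\mathbb Ee^{-(\Sigma_\tau x,x)}=e^{-\tau\gamma(x)}$.

By the Cauchy–Binet formula, $(\det\Sigma_\tau)^j$ is a polynomial of degree $dj$ in $(\tau,N_1,\dots,N_n)$ with nonnegative coefficients. Each power of $N_i$ is a nonnegative combination of falling factorials of no greater degree, and
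$$
\mathbb E\big[N_i(N_i-1)\cdots(N_i-r+1)e^{-\lambda N_i}\big]=(\tau c_ie^{-\lambda})^r\,e^{-\tau c_i(1-e^{-\lambda})}.
$$
Consequently,
$$
\mathbb E\big[(\det\Sigma_\tau)^je^{-\operatorname{tr}(\Lambda\Sigma_\tau)}\big]=e^{-\tau\widetilde\gamma(\Lambda)}\sum_{r=0}^{dj}a_r(\Lambda)\tau^r,\qquad a_r\ge0. \tag{7}
$$

Fix finitely many points $x_l$ and complex numbers $z_l$, and consider the bounded function
$$
J(\tau)=\mathbb E\int\Big|\sum_lz_le^{i(x_l,v)}\Big|^2p_{\Sigma_\tau}(v)\,dv .
$$
By Lemma 5, formula (7) and Tonelli's theorem, $J(\tau)=\sum_{r\le dj}\tau^rJ_r(\tau)$ with each $J_r$ completely monotone. Since $k+1\ge dj$, the function $\tau^{-k-1}J(\tau)$ is completely monotone.

We now compute $J$ in a second way. For $x\ne0$, let $u_x$ be the inverse of the increasing bijection $u\mapsto\gamma(ux)$ of $(0,\infty)$, and put $u_0\equiv\infty$. Taking expectations in (5) gives
$$
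J(\tau)=\tau\int_0^\infty e^{-\tau y}D(y)\,dy,\qquad D(y)=\sum_{l,l'}z_l\bar z_{l'}\,\Omega_d\big(1/u_{x_l-x_{l'}}(y)\big).
$$
Thus $\Gamma(k)\tau^{-k-1}J(\tau)$ is the Laplace transform of the continuous function
$$
R\mapsto\int_0^RD(y)(R-y)^{k-1}dy.
$$
By Bernstein's theorem and the uniqueness of Laplace transforms, this function is nonnegative. Its value at $R=1$ is $k^{-1}\sum z_l\bar z_{l'}\Psi(x_l-x_{l'})$. ∎

**Proof of Theorem 2.** *1 ⇒ 3.* Take a nonconstant $f\in\Phi(\rho)$ with $f(0)=1$, and let $X$ have characteristic function $f\circ\rho$. Then $(x,X)$ is distributed as $\rho(x)\xi$, where $\xi$ has characteristic function $f(|\cdot|)$ and $\mathbb P(\xi\ne0)>0$. The function
$$
\ell(r)=\frac{\mathbb E(1-e^{-r^2\xi^2})}{\mathbb E(1-e^{-\xi^2})} \tag{8}
$$
is continuous and increasing, with $\ell(0)=0$ and $\ell(1)=1$. Lemma 6 applies to $\gamma=\ell\circ\rho$, with $\nu$ a multiple of the law of $X$.

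Let $U\in(0,1)$ satisfy $\mathbb P(U>u)=(1-\ell(u))_+^k$. The measure defining $\Psi(x)$ is the law of $U/\rho(x)$. Hence $\Psi(x)=\mathbb E\,\Omega_d(S\rho(x))$ with $S=1/U$.

If $\rho$ embeds in $L_p$, we may take $\ell(r)=r^p$ instead, because $|y|^p=c_p\int_0^\infty(1-e^{-r^2y^2})r^{-1-p}dr$. This gives the stated law of $S$.

*3 ⇒ 4.* Fix finitely many points $(x_l,t_l)$. By the matrix version of Bochner's theorem, followed by averaging over rotations,
$$
\mathcal C(r;t_l,t_{l'})=\int\Omega_d(r\lambda)\,M_{ll'}(d\lambda),
$$
where $M$ is a finite measure with positive semidefinite matrix values. With $\Psi(x)=\mathbb E\,\Omega_d(S\rho(x))$, we get
$$
\mathbb E\,\mathcal C(S\rho(x_l-x_{l'});t_l,t_{l'})=\int\Psi(\lambda x_l-\lambda x_{l'})\,M_{ll'}(d\lambda).
$$
This matrix is positive semidefinite by the Schur product theorem.

*4 ⇒ 2.* Let $T$ be a point and let $\mathcal C$ be a compactly supported Euclidean correlation function.

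*2 ⇒ 1* is immediate. ∎

## 5. Necessary and sufficient conditions on the temporal function

The necessary condition requires less regularity than Theorem 4.

**Lemma 7.** *Let $h(t)=1+c_0t^2+\int(1-e^{-wt^2})\,\mu(dw)$ be nonconstant, with $c_0\geq0$ and $\mu\geq0$. Suppose that $\int_1^\infty e^{V}d\mu<\infty$ for a weight $V$ for which (4) fails. Then no pair $(\rho,h)$ has a compactly supported generator.*

*Proof.* Suppose that $\varphi$ is such a generator, with $\varphi(0)=1$ and $R=\max\operatorname{supp}\varphi$. Fix $t_0\neq0$, so that $h(t_0)>1$. Choose $u$ with $\varphi(u)\ne0$ and $uh(t_0)>R$, and then $x$ with $\rho^2(x)=uh(t_0)$. Then $K(x,t_0)\ne0$, while $K(x,t)=0$ for all small $t$.

Both functions $K(0,\cdot)\pm K(x,\cdot)$ are positive definite. Hence $K(x,\cdot)=\widehat m$ for a signed measure with $|m|\le\sigma$, where $\widehat\sigma=h^{-d/2}$.

We estimate the tail of $\sigma$. We have $h(t)^{-d/2}=\mathbb Ee^{-t^2\Xi}$, where $\Xi$ is the subordinator with drift $c_0$ and Lévy measure $\mu$, taken at an independent Gamma$(d/2,1)$ time $Y$. Put $V(w)=V(1)w$ on $[0,1]$. Subadditivity and the exponential formula for Poisson sums give
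$$
\mathbb Ee^{\varepsilon V(\Xi)}\le\mathbb E\exp\Big(Y\Big[\varepsilon V(1)c_0+\int(e^{\varepsilon V}-1)\,d\mu\Big]\Big).
$$
For small $\varepsilon\in(0,1/4)$ the bracket is less than $1$, so this is finite. Given $\Xi$, the law $\sigma$ is centred normal with variance $2\Xi$. With $L$ and $W$ as in (2),
$$
\sigma([\tau,\infty))\le\mathbb P(\Xi>L)+e^{-\tau^2/(4L)}\le Ce^{-\varepsilon W(\tau)}. \tag{9}
$$
By (3) and Beurling's theorem, $m=0$. This contradicts $K(x,t_0)\ne0$. ∎

For sufficiency, assume (a), (b) and (4). Below, $c$ and $C$ are positive constants that do not depend on $s$, $\tau$, $w$ or $\omega$. We truncate the Lévy measure and shift contours, in the manner of large deviation estimates for heavy tails [11]. Put
$$
h_w(t)=1+\int_0^w(1-e^{-ut^2})\mu(u)\,du+\int_w^\infty\mu(u)\,du .
$$
Then $\partial_wh_w(t)=-e^{-wt^2}\mu(w)$. For $s>0$, define
$$
H_\phi(t)=\int_0^\infty\phi(sh_w(t))\,e^{-wt^2}\mu(w)\,dw,\qquad I_s(\omega)=\int_0^\infty A(u)\,n_u(\omega)\,\mu(u)\,du,
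$$
where
$$
A(u)=(1+sh_u(0))^{-2},\qquad n_u(\omega)=u^{-1/2}e^{-\omega^2/(4u)}.
$$
The function $A$ is increasing, and $A(u)\asymp(1+s)^{-2}$ for $u\ge1$. The function $I_s$ is integrable, because $\int A\mu\,du\le1/s$.

We write $H\prec I$ if $H(t)=\int e^{it\omega}q(\omega)\,d\omega$ with $|q|\le I$. Such bounds may be summed and integrated.

**Lemma 8.**

1. *For $\phi(\zeta)=(1+\zeta)^{-2}$, the function $H_\phi$ has a spectral density that is at least $cI_s$.*
2. *Let $\tau\ge0$, and let $\phi$ be analytic in $\operatorname{Re}\zeta>0$ with $|\phi(\zeta)|\le(1+|\zeta|)^{-2}e^{\tau|\arg\zeta|}$. Then $H_\phi\prec(2+\tau)^Ce^{CW(\tau)}I_s$.*

*Proof.* We first note that
$$
\frac1w\int_0^wu\,\mu(u)\,du\le Ch_w(0)\qquad(w>0). \tag{10}
$$
For $w\le1/2$, condition (a) bounds the left side by $Cw\mu(w)$, which is at most $C\int_w^{2w}\mu$. For $w\ge1/2$, the left side is bounded.

*Statement 1.* The function $(1+sh_w(t))^{-2}$ is completely monotone in $t^2$. Its product with $e^{-wt^2}$ is therefore a positive mixture of the functions $e^{-ut^2}$, $u\ge w$. The spectral density of this product is at least
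$$
\frac{e^{-\omega^2/(4w)}}{2\pi}\int(1+sh_w(t))^{-2}e^{-wt^2}dt\ge cA(w)n_w(\omega),
$$
since (10) gives $h_w(t)\le Ch_w(0)$ for $wt^2\le1$. Now integrate against $\mu(w)\,dw$.

*Statement 2.* We may assume that $\tau$ is large.

**Parameters.** If $a>1$, put $a'=1$ and take $L$ from (2). If $a\le1$, so that $V$ is bounded, put $a'=a/2$ and $L=\tau^{2/a'}$. In both cases let
$$
\eta^2=\frac{V(L)+1}L,\qquad M=L^{1+a}e^{V(L)}.
$$
Then $L\le\tau^C$ and $V(L)+\tau\eta^{a'}\le CW(\tau)$. By (4), $\eta\to0$ as $\tau\to\infty$, so we assume $\eta\le1$. Moreover,
$$
e^{u\eta^2}\mu(u)\le Cu^{-1-a}\quad(1\le u\le L),\qquad e^{-u\eta^2}\le CM\mu(u)\quad(u\ge1). \tag{11}
$$
Indeed, $u\eta^2\le V(u)+1$ and $M\mu(u)\ge c$ for $1\le u\le L$, while $u\eta^2\ge V(u)+u/L$ for $u\ge L$.

Put $\Theta(w,\kappa)=\int_0^w(e^{u\kappa^2}-1)\mu(u)\,du$. By (10), (11) and the inequality $e^y-1\le\min(1,y)e^y$, there is $\delta=C_1\eta^{a'}$ such that
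$$
\Theta(w,\eta/\sqrt w)\le\delta^2h_w(0)\quad(w\le1),\qquad\Theta(L,\eta)\le\delta^2. \tag{12}
$$
We take $\tau$ so large that $\delta\le1/8$.

**Contour shifts.** For real $\alpha,\beta$,
$$
|e^{-(\alpha+i\beta)^2}-e^{-\alpha^2}|\le(e^{\beta^2}-1)+2|\alpha\beta|e^{-\alpha^2}.
$$
Use $\beta^2\le e^{\beta^2}-1$, $\alpha^2e^{-2\alpha^2}\le1-e^{-\alpha^2}$ and the Cauchy–Schwarz inequality. For real $t$ and $|y|\le\kappa$, this gives
$$
|h_w(t+iy)-h_w(t)|\le\Theta(w,\kappa)+2\sqrt{\Theta(w,\kappa)h_w(t)}.
$$
If $\Theta(w,\kappa)\le\delta^2h_w(0)$, the right side is at most $3\delta h_w(t)$. The hypothesis on $\phi$ also gives
$$
|\phi(sz)|\le4A(w)e^{8\tau\delta}\qquad\text{when }|z-h_w(t)|\le4\delta h_w(t). \tag{13}
$$
Moving the Fourier integral to the line $\operatorname{Im}t=\pm\kappa$, we obtain
$$
\phi(sh_w(t))e^{-wt^2}\prec Ce^{8\tau\delta}A(w)\,w^{-1/2}e^{w\kappa^2-\kappa|\omega|}\qquad\text{if }\Theta(w,\kappa)\le\delta^2h_w(0). \tag{14}
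$$

We shall compare exponentials with Gaussian mixtures through
$$
e^{-\kappa|\omega|}=\frac\kappa{\sqrt\pi}\int_0^\infty n_ue^{-\kappa^2u}du\le C\kappa\int_w^\infty n_ue^{-\kappa^2u}du\qquad(\kappa^2w\le1). \tag{15}
$$
The inequality holds because the integral over $(0,w)$ is at most $2wn_w$, while the integral over $(w,2w)$ is at least $cwn_w$. Together with (11), it gives
$$
e^{-\eta|\omega|}\le CM\int_1^\infty n_u(\omega)\mu(u)\,du. \tag{16}
$$
We now split the integral defining $H_\phi$ into three parts.

**The part $w\le1$.** Apply (14) and (15) with $\kappa=\eta/\sqrt w$, and use the monotonicity of $A$. This part is dominated by
$$
Ce^{8\tau\delta}\int_0^\infty A(u)n_u\left[\int_0^{u_1}e^{-\eta^2u/w}\mu(w)\frac{dw}w\right]du,\qquad u_1=\min(u,1).
$$
By (a), $\mu(w)\le C(u_1/w)^2\mu(u_1)$. So the bracket is at most
$$
C\eta^{-4}\mu(u_1)e^{-\eta^2u/u_1}\le CL^2M\mu(u),
$$
where (11) is used for $u\ge1$. Hence this part is $\prec CL^2Me^{8\tau\delta}I_s$.

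**The part $1\le w\le L$.** Apply (14) with $\kappa=\eta$. By (11), $\int_1^Le^{w\eta^2}\mu(w)\,dw\le C$. By (16), this part is $\prec CMe^{8\tau\delta}I_s$.

**The part $w\ge L$.** Put $\mu_L=\mu\mathbf 1_{[L,\infty)}$ and $P(t)=\int e^{-ut^2}\mu_L(u)\,du$. Condition (b) and the subadditivity of $V$ give, for every $L\ge1$,
$$
\int\mu_L\le C_2L^{-a},\qquad\mu_L*\mu_L\le C_2L^{-a}\mu_L. \tag{17}
$$
Since $\delta\ge C_1L^{-a'/2}$, we have $C_2L^{-a}\le\delta/2$ for large $\tau$.

Expand $\phi(s(h_L(t)-y))=\sum_{n\geq0} c_n(t)y^n$. By (13) and Cauchy's inequalities, $|c_n|\le4A(L)e^{8\tau\delta}\delta^{-n}$ in the strip $|\operatorname{Im}t|\le\eta$. The part under consideration equals
$$
\int_0^{P(t)}\phi\big(s(h_L(t)-y)\big)\,dy=\sum_{n\ge0}\frac{c_n(t)e^{-t^2}}{n+1}\int e^{-(v-1)t^2}\mu_L^{*(n+1)}(v)\,dv .
$$
A contour shift and (16) give
$$
c_n(t)e^{-t^2}\prec CMA(L)e^{8\tau\delta}\delta^{-n}\int_1^\infty n_u\mu(u)\,du.
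$$
Multiplication by $e^{-(v-1)t^2}$ replaces $n_u$ by $n_{u+v-1}$ in this bound. By (17),
$$
\mu_L^{*(n+1)}\le(\delta/2)^n\mu_1,\qquad(\mu_1*\mu_1)(u+1)\le C\mu(u)\quad(u\ge1).
$$
Summing the geometric series shows that this part is $\prec CMe^{8\tau\delta}I_s$.

Finally, $L^2Me^{8\tau\delta}\le(2+\tau)^Ce^{CW(\tau)}$ by the choice of the parameters. ∎

**Proof of Theorem 4.** Necessity follows from Theorem 3 and Lemma 7. For sufficiency, Theorem 3 lets us take $d=1$ and $\rho=|\cdot|$. We show that the exponential covariance, cut off smoothly at a large distance, gives a generator.

Let $C_0$ be the constant in statement 2 of Lemma 8. By (3) and Ingham's theorem, there is a continuous compactly supported $q\ge0$ with $\int e^yq(y)\,dy=1$ and
$$
|\widehat q(\tau)|\le C(2+|\tau|)^{-C_0-6}e^{-C_0W(|\tau|)}.
$$
The function $\chi(x)=\int_{\log x}^\infty e^yq(y)\,dy$ equals $1$ near zero and vanishes for large $x$. The function $e^{-y}(1-\chi(e^y))$ is the convolution of $q$ with $e^{-y}\mathbf 1_{y>0}$. Fourier inversion therefore gives
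$$
1-\chi(x)=\int_{\mathbb R}x^{1+i\tau}m(\tau)\,d\tau,
$$
where $m$ obeys the same bound as $\widehat q$.

For $R>0$, define $\varphi(x^2)=e^{-|x|}\chi(|x|/R)$. Its Fourier transform is $G_1(r)=2f(r^2)$, where
$$
f(r^2)=\frac1{1+r^2}-\int R^{-1-i\tau}m(\tau)F_\tau(r)\,d\tau,
$$
$$
F_\tau(r)=\tfrac12\,\Gamma(2+i\tau)\big[(1-ir)^{-2-i\tau}+(1+ir)^{-2-i\tau}\big].
$$
For $|\arg r|<\pi/4$ we have $|1\pm ir|\ge c(1+|r|)$ and $|\arg(1\pm ir)|\le\pi/2+|\arg r|$. By Stirling's formula,
$$
|F_\tau^{(n)}(r)|\le C(1+|\tau|)^4(1+|r|)^{-2-n}e^{|\tau||\arg r|},\qquad n=1,2.
$$
Since $F_\tau'(0)=0$, the function $\phi_\tau(\zeta)=\frac d{d\zeta}F_\tau(\sqrt\zeta)$ satisfies
$$
|\phi_\tau(\zeta)|\le C(1+|\tau|)^4(1+|\zeta|)^{-2}e^{|\tau||\arg\zeta|}\qquad(\operatorname{Re}\zeta>0).
$$
For $\zeta>0$ we have
$$
-f'(\zeta)=(1+\zeta)^{-2}+\int R^{-1-i\tau}m(\tau)\phi_\tau(\zeta)\,d\tau .
$$
By Lemma 8, the real even function $H_{-f'}$ has a spectral density that is at least $(c-C/R)I_s$, with constants independent of $s$ and $R$. Also $-f'(\zeta)\ge(1-C/R)(1+\zeta)^{-2}$ and $f(\infty)=0$.

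Fix $R$ large. Then $f\ge0$, and $H_{-f'}\in\Phi(\mathbb R)$ for every $s>0$. Integrating $\partial_wf(sh_w(t))$ over $(0,\infty)$ gives
$$
f(sh(t))=f(sh_0)+sH_{-f'}(t),\qquad h_0=1+\int_0^\infty\mu\ \le\infty.
$$
Hence $f(sh)\in\Phi(\mathbb R)$ for all $s>0$, and Lemma 1 shows that $\varphi$ is a generator. ∎

**Remark.** In the setting of Theorem 4, let $p$ be the spectral density of the temporal margin $h^{-d/2}$. It is a Gaussian mixture, so it is positive and decreasing on $(0,\infty)$. By (9), $p(\tau+1)\le Ce^{-\varepsilon W(\tau)}$.

Conversely, consider the event that $Y\in[1,2]$, that the subordinator has exactly one jump larger than $1$, and that this jump lies in $[L,2L]$. It gives $\mathbb P(L\le\Xi\le3L)\ge c\int_L^{2L}\mu$ for large $L$, whence $p(\tau)\ge c\tau^{-C}e^{-3W(\tau)}$.

Thus (4) is equivalent to Krein's condition $\int(1+\tau^2)^{-1}\log p(\tau)\,d\tau>-\infty$. For admissible $\rho$, a compactly supported generator exists exactly when the time series at one site cannot be linearly predicted without error from its past.

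## 6. Some statements on tapers and on a more general covariance class

**Theorem 9.** *Let $\rho$ be a gauge on $\mathbb R^d$, $d\ge2$.*

1. *Suppose that some nonconstant $f\in\Phi(\rho)$ satisfies $f(0)-f(r)=O(r^p)$ as $r\to0$, where $0<p<2$. Then so does a nonzero compactly supported member of $\Phi(\rho)$.*
2. *The dimension in Theorem 2 is optimal: there is no $S\ge1$ with $\mathbb E\,\Omega_{d-1}(S\rho(x))\in\Phi(\mathbb R^d)$.*

*Proof.* For statement 1, normalize $f(0)=1$. The function (8) is a multiple of $\mathbb E[1-f(\sqrt2\,r|N|)]$, with $N$ standard normal, so $\ell(r)=O(r^p)$. Hence $\mathbb P(S>s)\le k\,\ell(1/s)=O(s^{-p})$. For a smooth compactly supported Euclidean correlation function $\mathcal C$,
$$
1-\mathbb E\,\mathcal C(Sr)\le C\,\mathbb E\min(1,S^2r^2)=O(r^p).
$$

For statement 2, suppose that such an $S$ exists. Averaging over rotations shows that $\mathbb E\,\Omega_{d-1}(S\rho(\theta)\|x\|_2)$ is the characteristic function of a rotation invariant vector in $\mathbb R^d$. The length of its projection onto $\mathbb R^{d-1}$ is distributed as $S\rho(\theta)$, which is bounded away from zero. But the projection of a rotation invariant vector lies in every neighbourhood of zero with positive probability, a contradiction. ∎

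Finally, consider the class of [13], studied in [16, Section 5], with an arbitrary gauge in each group of variables.

**Theorem 10.** *For $i=1,\dots,n$, let $\rho_i$ be a gauge on $\mathbb R^{d_i}$ and let $h_i\in C(E_i)$ be positive. There is a nonzero continuous compactly supported $\varphi$ on $[0,\infty)^n$ for which*
$$
\varphi\left(\frac{\rho_1^2(x_1)}{h_1(t_1)},\dots,\frac{\rho_n^2(x_n)}{h_n(t_n)}\right)\prod_{i=1}^nh_i(t_i)^{-d_i/2}
$$
*is positive definite if and only if every pair $(\rho_i,h_i)$ satisfies statement 2 of Theorem 3.*

*Proof.* For necessity, note that $\varphi(0,\dots,0)>0$, set all variables other than $(x_i,t_i)$ equal to zero, and apply Theorem 3. For sufficiency, take the product of the generators given by Theorem 3. ∎
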